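# A short proof that separating subpath precedence inequalities is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Horváth and Kis proved that it is NP-hard to separate the subpath precedence inequalities of the resource constrained shortest path problem, for subpaths with at least three arcs. We give a simpler proof, by a reduction from Partition in which each item is a single node and the point to be separated is an average of two-arc paths. Like the original, it needs only one resource, an acyclic graph and non-negative integer weights. It also covers their infeasible subpath based inequalities, with prescribed end arcs and at least four arcs. An independent argument shows that the first problem is strongly NP-hard if the graph may have cycles and subpaths are elementary.

*Keywords:* Resource constrained shortest path, Valid inequalities, Separation, Computational complexity

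## 1. Introduction

An instance of the resource constrained shortest path problem (RCSPP) with one resource consists of a directed graph $G=(V,E)$, a source $s$, a sink $t$, a cost $c_e$ and a weight $w_e$ for each arc $e$, and a limit $W$. The task is to find a cheapest $s-t$ path of weight at most $W$. The LP relaxation of the usual arc formulation minimizes $\sum_e c_ex_e$ subject to

$$\sum_{e\in\delta^{out}(i)}x_e-\sum_{e\in\delta^{in}(i)}x_e=\begin{cases}1&i=s\\-1&i=t\\0&\text{otherwise,}\end{cases}\qquad i\in V, \tag{1}$$

$$\sum_{e\in E}w_ex_e\le W,\qquad x\in[0,1]^E. \tag{2}$$

RCSPP is NP-hard [3, problem ND30]. Exact methods for it include dynamic programming [6] and Lagrangian relaxation [1]; see [5] for a survey. Garcia [2] developed a Branch-and-Cut method and introduced the subpath precedence inequalities for it. He separated them heuristically and left the complexity of exact separation open. Horváth and Kis [4, Propositions 9 and 10] showed that separation is NP-hard, both for this class and for a related class of their own. We know of no other proof of these results.

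*Our results.* We reprove both hardness results of [4], for the separation problems posed there, on acyclic graphs without parallel arcs and with non-negative integer weights. The simplification comes from representing items by nodes. A subpath selects an item by visiting its node, and one number then determines both the weight it gains and the increase in the right-hand side of its inequality. Flow conservation is automatic, and no sorting of items or rescaling of profits is needed. We also prove strong NP-hardness of subpath precedence separation for elementary subpaths in graphs with cycles.

*Structure of the paper.* Section 2 defines the inequalities and describes the earlier reduction. Section 3 contains the proofs, and Section 4 concludes.

*Notation.* The arcs leaving and entering node $i$ form the sets $\delta^{out}(i)$ and $\delta^{in}(i)$. We write $\sigma_{i,j}$ for the least weight of an $i-j$ path, or $\infty$ if there is none. For a vector $y$ and an index set $A$, let $y(A)=\sum_{e\in A}y_e$. Paths are elementary, meaning that no node is repeated; in an acyclic graph this is no restriction. For a path $\pi=(i_1,\dots,i_p)$, we denote its arcs by $e_1,\dots,e_{p-1}$, its weight by $w(\pi)$, and the weight of its part from $i_1$ to $i_k$ by $w_\pi(i_k)$. The nodes $i_2,\dots,i_{p-1}$ are its *inner* nodes.

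## 2. Preliminaries and related work

### 2.1. Subpath precedence inequalities

A *subpath* is a path $\pi=(i_1,\dots,i_p)$ such that $i_1\ne t$, $i_p\ne s$, and neither $s$ nor $t$ is an inner node. It is *infeasible* if

$$\sigma_{s,i_1}+w(\pi)+\sigma_{i_p,t}>W.$$

A feasible path that uses $e_1$ must then branch off $\pi$ at an inner node. Let $F_\pi$ consist of the arcs $(i_k,j)$ with $2\le k\le p-1$ and $j\notin\{i_1,\dots,i_{k-1},i_{k+1}\}$ that satisfy

$$\sigma_{s,i_1}+w_\pi(i_k)+w_{(i_k,j)}+\sigma_{j,t}\le W. \tag{3}$$

Garcia's *subpath precedence inequality* for an infeasible subpath $\pi$ is

$$x_{e_1}\le x(F_\pi). \tag{4}$$

For $p=3$ these are the node precedence inequalities, which can be separated in polynomial time [2].

### 2.2. Infeasible subpath based inequalities

Horváth and Kis [4] consider paths that use both end arcs of an infeasible subpath $\pi$. Let $\tilde F_\pi$ consist of the arcs $(i_k,j)$ with $2\le k\le p-2$ and $j\notin\{i_1,\dots,i_{k-1},i_{k+1}\}$ that satisfy

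$$\sigma_{s,i_1}+w_\pi(i_k)+w_{(i_k,j)}+\sigma_{j,i_{p-1}}+w_{e_{p-1}}+\sigma_{i_p,t}\le W. \tag{5}$$

Their inequality, valid when $G$ has no path from $i_p$ to $i_1$, is

$$x_{e_1}+x_{e_{p-1}}-1\le x(\tilde F_\pi). \tag{6}$$

Both (4) and (6) have reverse versions, obtained by reversing all arcs and exchanging $s$ and $t$. Our results carry over to them by this symmetry.

### 2.3. The earlier reduction

The proof in [4] starts from Knapsack and builds a chain with two parallel arcs per item. One arc has the item's profit as its weight, and the other carries the item's normalized size as flow. To conserve flow, the items are sorted and the chain is fed from the source with the differences of consecutive sizes. The profits are rescaled so that the resource constraint holds, and heavy arcs at both ends force the relevant subpaths to traverse the whole chain.

We keep two ideas from [4]. The first is to send the flow of the initial arc to the sink along an arc too heavy to belong to $F_\pi$. The second is to pass from (4) to (6) by appending an arc at the sink. We also use the folklore representation of subsets as paths in a complete acyclic digraph.

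## 3. Hardness of separation

### 3.1. Subpath precedence inequalities

We use the formulation of [4].

**Problem (SPP-SEP).** Subpath Precedence Separation
*Instance:* A directed graph $G$, nodes $s$ and $t$, weights $w$, a limit $W$, and a point $x^*$ satisfying (1)–(2).
*Question:* Does some infeasible subpath $\pi$ with $p\ge4$ nodes satisfy $x^*_{e_1}>x^*(F_\pi)$?

The following problem is NP-complete [3, problem SP12].

**Problem (PARTITION).**
*Instance:* Positive integers $a_1,\dots,a_n$ with sum $2B$, where $B$ is an integer.
*Question:* Does some $J\subseteq\{1,\dots,n\}$ satisfy $a(J)=B$?

**Proposition 1.** *SPP-SEP is NP-hard, even if $G$ is acyclic and has no parallel arcs, and the weights and $W$ are non-negative integers.*

*Proof.* Take an instance of PARTITION with $B\ge2$, which is no loss of generality. Put $a_0=B+1$ and $D=a_0+\dots+a_n=3B+1$. The graph $G$ has the nodes $s,0,1,\dots,n,t$, in this order, and an arc from every node to every later node. Set $W=B-1$ and

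$$w_{(i,j)}=a_i\quad(1\le i<j\le n),\qquad w_{(0,t)}=B,\qquad x^*_{(s,i)}=x^*_{(i,t)}=a_i/D\quad(0\le i\le n).$$

All other entries of $w$ and $x^*$ are zero. This takes polynomial time. The point $x^*$ is a convex combination of the paths $(s,i,t)$, and its weight is $Ba_0/D\le B/2\le W$. So it satisfies (1)–(2).

We have $\sigma_{s,v}=\sigma_{v,t}=0$ for every node $v$, since node $0$ reaches $t$ through node $1$. Hence a subpath $\pi$ is infeasible exactly when $w(\pi)\ge B$. The only arc with positive flow that leaves an inner node $i$ of $\pi$ is $(i,t)$, and by (3),

$$(i,t)\in F_\pi\iff i\ge1,\quad (i,t)\text{ is not an arc of }\pi,\quad\text{and}\quad w_\pi(i)<B. \tag{7}$$

Suppose that $a(J)=B$. Passing to the complement if necessary, assume $n\notin J$. Let $\pi$ visit $s$, $0$, the nodes of $J$ in increasing order, $n$, and $t$. Then $p\ge4$ and $w(\pi)=a(J)=B$, so $\pi$ is infeasible. By (7), $x^*(F_\pi)\le a(J)/D<a_0/D=x^*_{(s,0)}$, so $\pi$ solves SPP-SEP.

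Conversely, let $\pi$ solve SPP-SEP. Its first arc has positive flow and does not end at $t$, so it is $(s,i)$ for some $0\le i\le n$. Since $p\ge4$, the arc $(i,t)$ is not on $\pi$. If $i\ge1$, then (7) gives $x^*(F_\pi)\ge x^*_{(i,t)}=x^*_{(s,i)}$, a contradiction. Thus $\pi$ starts with $(s,0)$ and avoids $(0,t)$.

Follow $\pi$ until the accumulated weight is at least $B$ for the first time. Let $J\subseteq\{1,\dots,n\}$ be the set of tails of the positive-weight arcs traversed, so that $a(J)\ge B$. Each $j\in J$ is an inner node with $w_\pi(j)<B$, and its successor on $\pi$ is not $t$. By (7), $(j,t)\in F_\pi$ for all $j\in J$. Therefore

$$B\le a(J)\le D\,x^*(F_\pi)<D\,x^*_{(s,0)}=B+1,$$

and $a(J)=B$. □

The condition $p\ge4$ plays the same role here as in [4]: it excludes the two-arc path through the heavy arc. The solution built from $J$ is an $s-t$ path, so the proof also applies if only $s-t$ paths are admitted.

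**Example 1.** *For $(a_1,a_2,a_3)=(1,1,2)$ we get $B=2$, $D=7$ and $W=1$. The set $J=\{1,2\}$ gives the path $(s,0,1,2,3,t)$ of weight $2$, whose inequality is*

$$x_{(s,0)}\le x_{(0,2)}+x_{(0,3)}+x_{(1,3)}+x_{(1,t)}+x_{(2,t)}.$$

*At $x^*$, the left side is $3/7$ and the right side is $2/7$.*

### 3.2. Infeasible subpath based inequalities

**Problem (IS-SEP).** Infeasible Subpath Separation
*Instance:* A directed graph $G$, nodes $s$ and $t$, weights $w$, a limit $W$, a point $x^*\in[0,1]^E$, and two arcs $e^1,e^2$.
*Question:* Does $x^*$ violate (6) for some infeasible subpath with $p\ge5$ nodes, first arc $e^1$ and last arc $e^2$?

**Proposition 2.** *IS-SEP is NP-hard under the restrictions of Proposition 1, even if $x^*$ satisfies (1)–(2).*

*Proof.* Add to the instance above a new sink $t'$ and an arc $(t,t')$ with weight $0$ and flow $1$. This preserves (1)–(2). Let $e^1=(s,0)$ and $e^2=(t,t')$.

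The subpaths $\pi'$ to be considered arise by appending $(t,t')$ to an $s-t$ path $\pi$ that starts with $(s,0)$ and has at least four nodes. The path $\pi'$ is infeasible exactly when $\pi$ is. Condition (5) for $\pi'$ is condition (3) for $\pi$, so $\tilde F_{\pi'}=F_\pi$. As $x^*_{(t,t')}=1$, the point $x^*$ violates (6) for $\pi'$ exactly when it violates (4) for $\pi$. By the proof of Proposition 1, such an infeasible path $\pi$ exists if and only if the PARTITION instance has a solution. □

### 3.3. Graphs with cycles

The proof of the results of [4] is now complete. We add that large numbers are unnecessary if $G$ may have cycles. Unlike the previous arguments, this one depends on subpaths being elementary.

**Proposition 3.** *On general directed graphs, with elementary subpaths, SPP-SEP is strongly NP-hard, even if $x^*\in\{0,\frac12\}^E$.*

*Proof.* Deciding whether a directed graph $H$ on nodes $1,\dots,n$, with $n\ge3$, has a Hamiltonian path is NP-complete [3]. Give the arcs of $H$ weight $1$. Add nodes $s,0,t$, an arc $(0,t)$ of weight $n-1$, and zero-weight arcs $(s,0)$, $(s,t)$, $(0,i)$ and $(i,t)$ for $1\le i\le n$. Set $W=n-2$. Let $x^*$ be $\frac12$ on $(s,0)$, $(0,t)$ and $(s,t)$, and zero elsewhere. Then (1)–(2) hold, and $\sigma_{s,v}=\sigma_{v,t}=0$ for all $v$.

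The first arc of a solution has positive flow and does not end at $t$, so it is $(s,0)$. Every subpath $\pi$ with this first arc has $x^*(F_\pi)=0$, because $w_{(0,t)}>W$. If $p\ge4$, then $\pi$ avoids $(0,t)$, so it is infeasible exactly when it contains $n-1$ arcs of $H$. Hence a solution exists if and only if $H$ has a Hamiltonian path. □

## 4. Conclusions

Representing items by nodes gives a short proof of the two hardness results of Horváth and Kis, and keeps the graph acyclic and the weights non-negative. On acyclic graphs our reduction, like theirs, establishes NP-hardness in the ordinary sense. For elementary subpaths in graphs with cycles, SPP-SEP is strongly NP-hard.
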